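# When Noise Meets Drift: The Price of Combining Offline Comparisons with Pairwise Bias Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2025) warm-start a $K$-armed bandit with offline Bradley–Terry comparisons and a known bound on the drift of each pairwise preference. Their guarantees gain only from pairs that are both well sampled and stable. We ask how much more is possible, assuming bounded scores, Gaussian rewards and a fixed comparison design.

Offline noise and drift each define a metric on the arms. We prove that the minimax regret is at least of the order of the sum of two covering costs, one for each metric. If every compared pair is compared at least $C_0\log K$ times, it is at most $O(\log K/\log\log K)$ times this sum. We construct designs on which this factor is necessary, even relative to the exact minimax regrets under noise alone and drift alone.

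One consequence is that a design with no "Saving" in the sense of He et al. can admit regret $\tilde O(K^{1/4}\sqrt T)$. Near-additivity is special to a single drift: with two successive drifts, the factor can be at least $\exp(c\sqrt{\log K})$.

## 1 Introduction

Offline preference data are imperfect in two ways. Each pair of arms has been compared only $N_{ij}$ times, and its winning probability may since have moved by as much as $V_{ij}$. He et al. (2025) account for both effects one pair at a time. In their analysis, an arm becomes cheaper to eliminate when its pair with the optimal arm has large $N_{ij}$ and small $V_{ij}$.

The well-sampled pairs and the stable pairs need not coincide. Suppose items were compared within *batches*, while preferences are stable within *families*. Take four items, one from each combination of two batches and two families. The offline data estimate their difference in differences, and the drift cancels from it. The online means of three items therefore determine the fourth, although no single pair is informative. Longer cycles give similar relations, with an error that grows with their length. This leads to our question:

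*If offline noise and drift are each cheap to overcome separately, how expensive can they be together?*

We work with scores in $[-1,1]$ and Gaussian rewards, and write $\rho_K=\log K/\log\log K$. Our contributions are as follows.

**Problem Formulation**: We compare the minimax regret with two benchmarks. One has the same comparisons and no drift. The other has the same drift bounds and no offline noise.

**Algorithm Design**: We give an elimination algorithm whose estimators combine many short cycles. It rests on an experimental-design result for arbitrary electrical networks that controls variance and bias amplification simultaneously.

**Theoretical Analysis**: Suppose each compared pair is compared at least $C_0\log K$ times. For every such design and every bias matrix, we determine the minimax regret within a factor $O(\rho_K)$ (Theorem 1). For large $K$ and $T\ge K$, the worst-case ratio of the minimax regret to the sum of the two benchmarks is $\Theta(\rho_K)$ (Theorems 1 and 2).

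**Successive Drifts**: If the environment drifts twice, with separate pairwise bounds, the corresponding ratio can exceed every power of $\log K$ (Theorem 3). For this setting we prove only a lower bound.

## 2 Related Work

**Bandits with Offline Data** Cheung and Lyu (2024) introduced valid bias bounds for offline rewards, with one bound per arm. He et al. (2025) extended the idea to heterogeneous feedback. Their upper bounds use pairwise bias bounds, while their lower bounds concern the arm-wise class. For linear bandits, Han, Lin, Ding and Zhang (2026) treat ellipsoidal bias bounds, and Chandak et al. (2026) give Gaussian-width bounds for unbiased data. Castiglioni et al. (2026) obtain $\tilde O(\sqrt{\alpha T}+\epsilon T)$ regret on feedback graphs with independence number $\alpha$, whose edges carry reward relations accurate to within $\epsilon$. To our knowledge, no earlier work determines the interaction between a comparison graph and a pairwise bias matrix.

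**Comparison Graphs and Misspecification** Effective resistance is an established measure of Bradley–Terry estimation error (Hendrickx et al., 2019; Han, Luo and Xu, 2026). Covering arguments for the drift benchmark come from metric bandits (Kleinberg et al., 2008). Our lower bounds are instances of misspecification amplification, which can reach the square root of the dimension for general linear features (Du et al., 2020; Lattimore et al., 2020). Our upper bound adapts the phased elimination of the latter paper.

**Graph Tools** The trade-off between sparsity and cycle length underlies graph spanners (Althöfer et al., 1993). Koutis and Xu (2016) use bundles of spanners to bound resistances, losing a factor equal to the path length. Schild et al. (2018) bound the average length of electrical flows, which is already logarithmic on expanders. Both losses are too large for Theorem 1. We combine a list version of the Moore bound with Wilson's (1996) random forests. Our hard instances use Erdős's deletion method, together with tree potentials similar to those of Koetter and Vontobel (2003).

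## 3 Preliminaries

Throughout, $K\ge16$, $\lambda=\log K$ and $\sigma(x)=1/(1+e^{-x})$. All constants $c,C,C_0,\dots$ are absolute. We write $1_i$ for the $i$-th unit vector.

A *design* consists of symmetric matrices of counts $N_{ij}\in\mathbb Z_{\ge0}$ and bias bounds $V_{ij}\in[0,1]$. An *instance* consists of online means $\mu\in[-1,1]^K$ and offline scores $\nu\in[-1,1]^K$ with
$$|\sigma(\mu_i-\mu_j)-\sigma(\nu_i-\nu_j)|\le V_{ij}\qquad\text{for all }i,j.$$
The learner knows $N$, $V$ and $T$. It first sees $N_{ij}$ independent comparisons of each pair, each won by $i$ with probability $\sigma(\nu_i-\nu_j)$. It then plays $T$ rounds, in which arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward.

As in He et al., a pull of arm $i$ costs $\Delta_i=\sigma(\mathrm{gap}_i)-\frac12$, where $\mathrm{gap}_i=\max_j\mu_j-\mu_i$. Let $\mathcal R(N,V)$ be the minimax expected regret.

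On $[-2,2]$ we have $\frac1{10}\le\sigma'\le\frac14$. Hence $\mathrm{gap}_i/10\le\Delta_i\le\mathrm{gap}_i/4$, and the drift $b=\mu-\nu$ satisfies
$$|b_i-b_j|\le10V_{ij}.\tag{1}$$
Conversely, the constraint on a pair holds whenever $|b_i-b_j|\le4V_{ij}$ or $V_{ij}=1$.

The two benchmarks are $\mathcal R(N,0)$ and $\mathcal R(\infty,V)$. In the second, the learner is told all offline winning probabilities. Both are at most $\mathcal R(N,V)$.

A *network* is a set of conductances $w_{ij}\ge0$ on pairs of arms. Its Laplacian $L$, energy and dual norm are given by
$$\mathcal E(f)=f^\top Lf=\sum_{i<j}w_{ij}(f_i-f_j)^2,\qquad \|z\|_*=\sup\{\langle z,f\rangle:\mathcal E(f)\le1\}.$$
The norm is finite exactly when $z$ sums to zero on every component, and then $\|z\|_*^2=z^\top L^+z$. The effective resistance is $R(i,j)=\|1_i-1_j\|_*^2$.

For conductances $N$, write $\|\cdot\|_N$ for the dual norm and put $d_N(i,j)=\|1_i-1_j\|_N$. Let $d_V$ be the shortest-path distance with edge lengths $V_{ij}$. For $d\in\{d_N,d_V\}$, define the *covering cost*
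$$\Psi(d)=\min\Big\{T,\ \min_{\mathcal P}\Big[T\operatorname{diam}_d(\mathcal P)+\sqrt{(|\mathcal P|-1)T}\Big]\Big\}.$$
Here $\mathcal P$ ranges over partitions of the arms, and $\operatorname{diam}_d(\mathcal P)$ is the largest diameter of a cell.

**Definition 1.** The counts $N$ are *repeated* if each $N_{ij}$ is either $0$ or at least $C_0\log K$, where $C_0$ is fixed in Lemma 4.

### 3.1 Alternative Setting: Successive Drifts

With $s$ drifts, an instance is a sequence $\nu=\mu^{(0)},\mu^{(1)},\dots,\mu^{(s)}=\mu$ in $[-1,1]^K$. The step from $\mu^{(l-1)}$ to $\mu^{(l)}$ obeys a known bias matrix $V^{(l)}$. Offline data still come from $\nu$, and online rewards from $\mu$. We write $\mathcal R(N,V^{(1)},\dots,V^{(s)})$ for the minimax regret.

## 4 Offline Comparisons under One Drift

### 4.1 Algorithm

For any vector $a$, with $z=1_i-a$,
$$\mu_i=\langle a,\mu\rangle+\langle z,\nu\rangle+\langle z,b\rangle.\tag{2}$$
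We estimate the first term online and the second offline. The third is small if $z$ has small $\ell_1$ norm and sums to zero on sets where the drift is nearly constant. The next result makes all three errors small at once.

**Proposition 1.** *Let $k\ge32$ and $m\ge1$ be integers. Consider a network whose arms can be partitioned into at most $m$ sets, within each of which all resistances are at most $m$. Let $\mathcal F$ be any partition of the arms into at most $m$ families, and put $\Lambda=C_1m^{1/k}\log^2k$.*

*For every nonempty set $A$ of arms, there are a probability vector $q$ on $A$ and vectors $a^i$, $i\in A$, supported on $\operatorname{supp}q$, with the following properties. Each $z^i=1_i-a^i$ sums to zero on every family, and*
$$\|a^i\|_1\le8k,\qquad \sum_{j:\,q_j>0}\frac{(a^i_j)^2}{q_j}+\|z^i\|_*^2\le m\Lambda .$$

**Remark 1.** A single path of length $k$ multiplies the variance by $k$. After a union bound over the arms, its noise would be of order $\sqrt{k\log K}$, which exceeds $\rho_K$ when $k\asymp\rho_K$. Proposition 1 replaces the factor $k$ by $\log^2k$, including for the correlated offline noise. This is what makes the upper bound tight.

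Let $\mathcal B$ (batches) and $\mathcal F$ (families) attain the inner minima in $\Psi(d_N)$ and $\Psi(d_V)$. Set
$$m=\max\{|\mathcal B|,|\mathcal F|\},\quad \epsilon=\max\Big\{\operatorname{diam}_{d_N}\mathcal B,\ \operatorname{diam}_{d_V}\mathcal F,\ \sqrt{m/T}\Big\},\quad k=\lceil16\rho_K\rceil .$$
Split each pair's comparisons into two halves. Lemma 4 turns them into independent estimates $\hat\nu^1$ and $\hat\nu^2$.

The subroutine $\mathrm{Estimate}(A,\text{network},\hat\nu,\tau,\delta)$ takes $q,a^i,z^i$ from Proposition 1. It pulls arms drawn independently from $q$, in $\lceil8\log(K/\delta)\rceil$ blocks of $\lceil8m\Lambda/\tau^2\rceil$ pulls. A pull of arm $J$ with reward $Y$ gives the statistic $a^i_JY/q_J$. For each $i\in A$, the output $\hat\mu_i$ is the median of the block averages of this statistic, plus $\langle z^i,\hat\nu\rangle$.

**Algorithm 1** (stopped after $T$ pulls)

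1. If $m=1$, play a maximizer of $\hat\nu^1$ throughout. Otherwise, if $k\epsilon>1$, play arbitrarily. In all other cases continue with $A=[K]$.
2. Put $\tau_j=2^jC_3k\epsilon\sqrt\lambda$. For each integer $j\ge0$ with $\tau_j\le1$, in decreasing order:
   - Run $\mathrm{Estimate}(A,\cdot,\hat\nu^1,\tau_j/3,4^{-j}/K)$ on the network with unit conductances inside batches and none between them.
   - Remove from $A$ every arm with $\hat\mu_i<\max_{i'\in A}\hat\mu_{i'}-2\tau_j$.
3. Run $\mathrm{Estimate}(A,\cdot,\hat\nu^2,k\epsilon,1/K)$ on the network with conductances $N\epsilon^2/m$.
4. Play a maximizer of $\hat\mu$ in all remaining rounds.

### 4.2 Theoretical Results

**Theorem 1.** *(a) For every design and every $T$,*
$$\mathcal R(N,0)\ge c\,\Psi(d_N),\qquad \mathcal R(\infty,V)\ge c\,\Psi(d_V).$$
*(b) If $N$ is repeated, Algorithm 1 has expected regret at most $C\rho_K[\Psi(d_N)+\Psi(d_V)]$ on every instance. Consequently,*
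$$\tfrac12\big[\mathcal R(N,0)+\mathcal R(\infty,V)\big]\le\mathcal R(N,V)\le C'\rho_K\big[\mathcal R(N,0)+\mathcal R(\infty,V)\big].$$

The two partitions need not be aligned. Their common refinement can have $m^2$ cells, yet the learner pays for only $m$.

**Corollary 1.** *Let $T\ge K$, and suppose that $\max\{d_N(i,j),d_V(i,j)\}\ge1$ for all $i\ne j$. Then $\mathcal R(N,V)\ge cK^{1/4}\sqrt T$. If $K$ is a perfect square, some such design has $\mathcal R(N,V)\le C\rho_KK^{1/4}\sqrt T$, although every pair has $N_{ij}=0$ or $V_{ij}=1$.*

**Remark 2** (Saving). The Saving of arm $i$ in Theorem 3 of He et al. is $2N_{i,1}\max\{\Delta_i-2\omega_{i,1},0\}$, where arm 1 is optimal. If $V_{i,1}=1$, their $\omega_{i,1}$ is at least $1/2$. Every Saving therefore vanishes on the design of Corollary 1, and their Theorem 6 gives $O(\sqrt{KT\log T})$. So the exponent of $K$ can be halved. When no two arms are close in both metrics, it cannot be reduced further.

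**Theorem 2** (Interaction lower bound). *For all sufficiently large $K$ and all $T\ge K$, there are a design with repeated counts and a number $B>0$ such that*
$$\mathcal R(N,0)+\mathcal R(\infty,V)\le B,\qquad \mathcal R(N,V)\ge c\rho_KB.$$
*This remains true if the nonzero counts are increased arbitrarily.*

Thus the factor $\rho_K$ in Theorem 1(b) cannot be improved, whether it multiplies the covering costs or the exact benchmarks.

## 5 Offline Comparisons under Successive Drifts

With one drift, the hard instances hide a good arm behind a discrepancy that is passed along a path and shrinks linearly. With two drifts, each arm belongs to three cells. The discrepancy can then split at every step, and it shrinks geometrically.

**Theorem 3.** *Let $s\ge2$, $K\ge s^{25}$ and $T\ge K$. There are repeated counts $N$, bias matrices $V^{(1)},\dots,V^{(s)}$ and a number $B>0$ such that*
$$\mathcal R(N,0)+\sum_{l=1}^s\mathcal R(\infty,V^{(l)})\le B$$
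*and*
$$\mathcal R(N,V^{(1)},\dots,V^{(s)})\ge\frac c{s^2}\exp\Big(\tfrac15\sqrt{\log K\,\log s}\Big)B .$$

**Remark 3.** For $s=2$, the factor exceeds every power of $\log K$. No version of Theorem 1 with a polylogarithmic loss therefore extends to two drifts.

## 6 Conclusion

For repeated comparisons and one drift, the costs of offline noise and pairwise bias add, up to a worst-case factor of exactly $\Theta(\log K/\log\log K)$. A second drift makes the worst-case factor super-polylogarithmic. We have not determined its order for $s\ge2$, nor whether Theorem 1(b) holds without repeated comparisons. We make no claim about the running time of Algorithm 1.

## A Proof of Theorem 1(a) and Corollary 1

Facts 1–5 are standard results stated in Appendix E.

**Lemma 1.** *Let $n\ge2$ and $0<h\le\min\{1,\sqrt{n/(8T)}\}$. Let $I_1,\dots,I_n$ be instances whose online mean vectors lie in $[0,h]^K$, have disjoint supports, and have maximum $h$. Let $I_0$ be the all-zero instance, and let $\kappa_j$ be the KL divergence of the offline law under $I_0$ relative to that under $I_j$. If $\frac1n\sum_j\kappa_j\le\frac1{16}$, every policy has regret at least $hT/40$ on some $I_j$.*

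*Proof.* Let $T_j$ count the pulls in the $j$-th support, and let $P_j$ be the law of all observations under $I_j$. The chain rule gives
$$\mathrm{KL}(P_0\|P_j)\le\kappa_j+\tfrac12h^2\,\mathbb E_0T_j .$$
Since $\sum_jT_j\le T$, the average of these divergences is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence $\frac1n\sum_j\mathbb E_jT_j\le T/n+T/4\le3T/4$. Under $I_j$, each pull outside the $j$-th support costs at least $h/10$. ∎

*Proof of Theorem 1(a).* Fix $d\in\{d_N,d_V\}$ with $\Psi(d)>0$, and put $\eta=\Psi(d)/(4T)$. Let $S$ be a maximal set of arms with pairwise distances greater than $\eta$, and let $n=|S|$. Assigning each arm to a nearest point of $S$ gives a partition of diameter at most $2\eta$. Thus
$$4\eta T\le2\eta T+\sqrt{(n-1)T}.$$
So $n\ge2$, and $h=\eta/4$ meets the condition of Lemma 1. It remains to construct the instances.

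For $d_V$, take $\nu=0$ and $\mu^j=(h-d_V(\cdot,j))_+$ for $j\in S$. These instances are valid and have disjoint supports. They also have $\kappa_j=0$, even when the offline probabilities are revealed.

For $d_N$, let $u^j$ be the harmonic extension of $1_j$ from $S$, set to zero on components that miss $S$. Then $u^j\ge0$ and $\sum_ju^j\le1$. Let $w^S$ be the reduced conductances of Fact 1. All resistances between points of $S$ exceed $\eta^2$, so Foster's theorem gives
$$\sum_{j\in S}\mathcal E(u^j)=2\sum_{j<j'}w^S_{jj'}\le\frac{2n}{\eta^2}.$$
Take $\nu^j=\mu^j=h(2u^j-1)_+$. The supports $\{u^j>1/2\}$ are disjoint. Since
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\sigma(x))\big)=\log\cosh(x/2)\le x^2/8,$$
we have $\kappa_j\le\mathcal E(\nu^j)/8\le h^2\mathcal E(u^j)/2$. The average of the $\kappa_j$ is at most $h^2/\eta^2=1/16$.

In both cases, Lemma 1 gives regret at least $\Psi(d)/640$. ∎

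*Proof of Corollary 1.* If either covering cost equals $T$, the lower bound follows from Theorem 1(a). Otherwise both optimal partitions have diameter less than 1, so their common refinement consists of singletons. One of them then has at least $\sqrt K$ cells, and Theorem 1(a) applies again.

For the example, arrange the arms in a square grid. Put $N_{ij}=\lceil C_0T\log K\rceil$ within rows and $N_{ij}=0$ otherwise. Put $V_{ij}=0$ within columns and $V_{ij}=1$ otherwise. Arms in different rows have $d_N=\infty$, and arms in different columns have $d_V=1$. The row and column partitions show that both covering costs are $O(K^{1/4}\sqrt T)$. Apply Theorem 1(b). ∎

## B Proof of Proposition 1

Put $\ell=\lceil4\log_2k\rceil+3$. Then $\ell\le k$, because $k\ge32$.

### B.1 Short Cycles That Mostly Avoid a List

**Lemma 2.** *Let $\gamma\ge2$ be an integer with $\gamma^k>2n$. Consider a loopless multigraph with at most $n$ vertices and more than $\gamma n$ edges. Suppose each edge $e$ has a list $B_e\ni e$ of at most $k^2$ edges. Then there are an edge $e$ and a closed walk of length at most $2k$ that uses $e$ exactly once and has at most $2\ell$ steps in $B_e$.*

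*Proof.* A cycle of length at most $2\ell$ suffices, so assume there is none. Repeatedly delete vertices of degree at most $\gamma$. A nonempty graph of minimum degree at least $\gamma+1$ remains. At each of its vertices $v$, fix a set $O_v$ of $\gamma+1$ incident edges, and put $B(v)=\bigcup_{e\in O_v}B_e$.

Start at a fixed vertex $v_0$. At each step, choose uniformly among $\gamma$ edges of $O_v$ other than the edge just used, discarding a surplus edge by a fixed rule. This gives $\gamma^k$ equally likely non-backtracking walks $v_0,e_1,v_1,\dots,e_k,v_k$. Call a walk *clean* if $e_{t'}\notin B(v_t)$ whenever $t'>t+\ell$.

Fix such $t,t'$ and condition on the walk up to time $t'-\ell$. Its $\gamma^\ell$ continuations to time $t'$ end at distinct vertices, since the girth exceeds $2\ell$. Any given edge therefore equals $e_{t'}$ with probability at most $2\gamma^{-\ell}$. A union bound shows that the walk is not clean with probability at most
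$$\frac{k^2}2\cdot(\gamma+1)k^2\cdot2\gamma^{-\ell}\le4k^42^{-\ell}\le\frac12 .$$

There are thus more than $n$ clean walks, and two of them have the same endpoint. Suppose they first diverge at $v_t$, and let $e\in O_{v_t}$ be the next edge of the first walk. Their parts after $v_t$ form a closed walk of length at most $2k$.

Since $B_e\subseteq B(v_t)$, only the first $\ell$ steps of each part can lie in $B_e$. Together these steps form a non-backtracking walk of length at most $2\ell$, which is a path by the girth assumption. As $e\in B_e$, the closed walk uses $e$ exactly once. ∎

### B.2 Contracting the Network at Random

**Lemma 3.** *Assume the hypothesis of Proposition 1, and let $q$ be a probability vector. There is a random map $\mathrm{rt}$ from $\operatorname{supp}q$ to itself whose range has expected size at most $2m$. For an independent $J\sim q$ and every fixed $f$, it satisfies*
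$$\mathbb E\big(f_J-f_{\mathrm{rt}(J)}\big)^2\le2\mathcal E(f),\qquad \mathbb E\,R(J,\mathrm{rt}(J))\le4m .$$

*Proof.* Discard components of zero $q$-mass. Put $D=\operatorname{diag}(q)$ and $Q=(L+D)^{-1}D$, and take the root map of Fact 2. The expected number of roots is $\operatorname{tr}Q$.

Let $U$ be a cell of the assumed partition with $q(U)>0$, and let $j\in U$. For every $f$,
$$|f_j|\le\min_{j'\in U}|f_{j'}|+\sqrt{m\mathcal E(f)}\le\sqrt{f^\top Df/q(U)}+\sqrt{m\mathcal E(f)} .$$
By Cauchy–Schwarz,
$$(L+D)^{-1}_{jj}=\max_{f\ne0}\frac{f_j^2}{f^\top(L+D)f}\le\frac1{q(U)}+m.$$
Multiplying by $q_j$ and summing gives $\operatorname{tr}Q\le2m$.

The matrix $DQ$ is symmetric with row sums $q$. So with $S=D-DQ$,
$$\mathbb E\big(f_J-f_{\mathrm{rt}(J)}\big)^2=2f^\top Sf.\tag{3}$$
Moreover,
$$f^\top Sf=\min_y\big\{(f-y)^\top D(f-y)+y^\top Ly\big\}\le\mathcal E(f),$$
which proves the first inequality.

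Now sum (3) over an orthogonal family of eigenvectors spanning the range of $L$, each scaled to unit energy. This gives $\mathbb E\,R(J,\mathrm{rt}(J))=2\operatorname{tr}(SL^+)$. Let $\Pi$ be the orthogonal projection onto $\ker L$. Since $S=Q^\top L$ and $Q\Pi=\Pi$,
$$\operatorname{tr}(SL^+)=\operatorname{tr}\big(Q^\top(I-\Pi)\big)=\operatorname{tr}Q-\operatorname{tr}\Pi\le2m .\qquad∎$$

### B.3 Complete Proof

Set
$$\gamma=\lfloor(10m)^{1/k}\rfloor+1,\qquad M=12\gamma m,\qquad\alpha=\frac1{8k},\qquad\beta=\frac1{4096\,\ell^2M}.$$
For a suitable $C_1$, we have $1/\beta\le m\Lambda$.

**Step 1: duality.** For a probability vector $q$ on $A$ and $i\in A$, define
$$c_i(q)=\inf_a\Big\{\alpha\|a\|_1+\beta\sum_{j:\,q_j>0}\frac{a_j^2}{q_j}+\beta\|1_i-a\|_*^2\Big\}.$$
The infimum is over vectors $a$ supported on $\operatorname{supp}q$ such that $1_i-a$ sums to zero on each family. We seek one $q$ with $c_i(q)\le1$ for all $i\in A$.

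Let $g$ range over vectors that are constant on families. Apply Fact 3 to the functions
$$u\mapsto\frac1{4\beta}\sum_jq_j(|u_j|-\alpha)_+^2\qquad\text{and}\qquad u\mapsto\frac1{4\beta}\min_g\mathcal E(u-g).$$
It shows that the infimum is attained when finite, and that
$$c_i(q)=\sup_{f,g}\Big\{f_i+g_i-\frac{Z(f,g)}{4\beta}\Big\},\qquad Z(f,g)=\mathcal E(f)+\sum_jq_j(|f_j+g_j|-\alpha)_+^2 .$$
This is a supremum of affine functions of $q$, so $\{q:c_i(q)\le1\}$ is closed. By Fact 4, it suffices to show that every $q$ has some $i\in\operatorname{supp}q$ with $c_i(q)\le1$.

Suppose this fails for $q$. For each $i\in\operatorname{supp}q$, choose $f,g$ with dual value greater than 1. Multiply them by $\theta=1/(f_i+g_i)\in(0,1)$. The new value of $Z$ is at most $\theta^2\cdot4\beta(1/\theta-1)\le\beta$. We obtain $f^i,g^i$ and $u^i=f^i+g^i$ with
$$u^i_i=1,\qquad Z(f^i,g^i)\le\beta .\tag{4}$$

**Step 2: a random graph.** Draw $\mathrm{rt}$ from Lemma 3, and independently draw $J_1,\dots,J_M$ i.i.d. from $q$. Form a bipartite multigraph in which edge $e\in[M]$ joins the root $\mathrm{rt}(J_e)$ to the family of $J_e$. For edges $e,e'$, with $i=J_e$ and $j=J_{e'}$, put
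$$W_e(e')=\big|f^i_j-f^i_{\mathrm{rt}(j)}\big|+\mathbf 1\{e'\ne e\}\,(|u^i_j|-\alpha)_+ .$$

For $e'\ne e$, condition on $J_e$. Lemma 3 and (4) give $\mathbb EW_e(e')^2\le4\beta$. For $e'=e$, we have $W_e(e)^2\le\beta R(J_e,\mathrm{rt}(J_e))$, whose expectation is at most $4m\beta$. Therefore
$$\mathbb E\sum_{e'}W_e(e')^2\le8\beta M=\frac1{512\ell^2}.$$

Call $e$ *good* if $\sum_{e'}W_e(e')^2\le1/(64\ell^2)$. Each edge is good with probability at least $7/8$. By Markov's inequality, fewer than half of the edges are good with probability at most $1/4$. Likewise, there are more than $4m$ roots with probability at most $1/2$. Fix an outcome avoiding both events, and keep only the good edges. The resulting graph has at most $5m$ vertices and at least $6\gamma m$ edges.

**Step 3: a contradiction.** Let $B_e$ consist of $e$ and the edges $e'$ with $W_e(e')>\alpha$. Then $|B_e|\le1+k^2/\ell^2\le k^2$. Apply Lemma 2 with $n=5m$ to obtain an edge $e$ and a closed walk. Put $i=J_e$ and
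$$y(e')=f^i_{\mathrm{rt}(J_{e'})}+g^i_{J_{e'}} .$$

This is the sum of two values attached to the endpoints of $e'$. The graph is bipartite, so the alternating sum of $y$ along the closed walk is zero. On the other hand,
$$y(e)\ge1-W_e(e),\qquad |y(e')|\le\alpha+W_e(e')\quad(e'\ne e).$$
Steps outside $B_e$ have $W_e\le\alpha$. The at most $2\ell$ steps inside $B_e$ have $W_e\le1/(8\ell)$. Since $e$ is used exactly once,
$$1\le2k\alpha+2k\alpha+\frac{2\ell}{8\ell}=\frac34,$$
a contradiction. ∎

## C Proof of Theorem 1(b)

### C.1 The Offline Estimator

**Lemma 4.** *There are constants $C_0,C_2\ge1$ with the following property. If $N$ is repeated, then $\lfloor N_{ij}/2\rfloor$ comparisons of each pair yield an estimate $\hat\nu$ such that, for every fixed $z$ with $\|z\|_N<\infty$ and every $x\ge1$,*
$$\Pr\big(|\langle z,\hat\nu-\nu\rangle|>C_2x\|z\|_N\big)\le e^{-x^2}.$$

*Proof.* Fix a compared pair $e=(i,j)$. Put $n=\lfloor N_e/2\rfloor$, $\theta_e=\nu_i-\nu_j$ and $p=\sigma(\theta_e)\in[0.11,0.89]$. Let $X\sim\mathrm{Bin}(n,p)$ count the wins of $i$.

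We use the classical harmonic-number correction for estimating a logarithm. From $H_t=\int_0^1\frac{1-(1-v)^t}v\,dv$, we get
$$\mathbb EH_X=\int_0^p\frac{1-(1-v)^n}v\,dv=H_n+\log p+\int_p^1\frac{(1-v)^n}v\,dv .$$
Hence $H_X-H_{n-X}$ estimates $\theta_e$ with bias $O(0.9^n)$.

Let $\hat\theta_e$ be this statistic after clipping $X$ to $[\lceil n/20\rceil,\,n-\lceil n/20\rceil]$. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-cn}$. It changes the value by at most $2H_n$. The bias $\xi_e$ of $\hat\theta_e$ is therefore exponentially small in $N_e$, and $\sum_eN_e\xi_e^2\le1$ when $C_0$ is large enough. Changing one comparison changes $\hat\theta_e$ by at most $40/n$.

Let $L$ be the Laplacian of $N$, and put $\chi_e=1_i-1_j$ and $\hat\nu=L^+\sum_eN_e\hat\theta_e\chi_e$. With $\phi_e=N_e\chi_e^\top L^+z$,
$$\langle z,\hat\nu-\nu\rangle=\sum_e\phi_e(\hat\theta_e-\theta_e),\qquad\sum_e\frac{\phi_e^2}{N_e}=\|z\|_N^2 .$$
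By Cauchy–Schwarz, the mean of this error is at most $\|z\|_N$ in absolute value. Its squared bounded differences sum to at most $4800\|z\|_N^2$. McDiarmid's inequality completes the proof. ∎

For a partition $\mathcal B$ of finite $d_N$-diameter, let $W$ be the largest oscillation of $\hat\nu^1-\nu$ on a cell. A union bound gives, for $x\ge1$,
$$\Pr\big(W>C_2x\operatorname{diam}_{d_N}\mathcal B\big)\le K^2e^{-x^2},\qquad \mathbb EW\le C\sqrt\lambda\,\operatorname{diam}_{d_N}\mathcal B.\tag{5}$$

### C.2 Regret of Algorithm 1

Write $\Psi=\Psi(d_N)+\Psi(d_V)$. The regret is at most $T$, so we may assume $\Psi<T$. If $m=1$, the chosen arm has gap at most $W+10\operatorname{diam}_{d_V}\mathcal F$, and (5) proves the theorem.

Otherwise $\epsilon T\le\sqrt2\,\Psi$, and it suffices to prove regret $O(k\epsilon T)$. This is trivial if $k\epsilon>1$, so assume $k\epsilon\le1$. Take $C_3=135C_2$. We will use
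$$m\le\epsilon^2T,\qquad m^{1/k}\le\lambda^{1/16},\qquad\Lambda=O(\lambda^{1/8}),\qquad k\asymp\lambda/\log\lambda .$$
Both networks in the algorithm have resistances at most $m$ within batches, so Proposition 1 applies to them.

**Errors in one call.** The statistic $a^i_JY/q_J$ has mean $\langle a^i,\mu\rangle$ and second moment at most $2m\Lambda$. By Chebyshev's inequality, a block average errs by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, all medians are within $\tau$ with probability at least $1-\delta$, conditionally on the past.

The drift has oscillation at most $10\epsilon$ on each family, by (1). Since $z^i$ sums to zero on families and $\|z^i\|_1\le9k$,
$$|\langle z^i,b\rangle|\le45k\epsilon .\tag{6}$$

**Step 2 of the algorithm.** Here the components of the network are the batches. Finiteness of $\|z^i\|_*$ therefore forces $z^i$ to sum to zero on each batch. So
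$$|\langle z^i,\hat\nu^1-\nu\rangle|\le\tfrac92kW,$$
even though $z^i$ depends on the data.

Apply (5) with $x=2^{j+1}\sqrt\lambda$. The right-hand side is then at most $\tau_j/3$, except with probability $4^{-j}/K$. The bound in (6) is also at most $\tau_j/3$. By (2), all estimates in phase $j$ are within $\tau_j$, except with probability $2\cdot4^{-j}/K$. Call the exceptional event a failure.

Before the first failure, an optimal arm stays active. The survivors of phase $j$ have gaps at most $4\tau_j$, and arms pulled in phase $j$ have gaps at most $8\tau_j$. The last bound also holds in the first phase, where $\tau_j>1/2$.

A first failure in phase $j$ thus costs at most $8\tau_jT$. Summed over $j$, the expected cost of failures is $O(\tau_0T/K)=O(k\epsilon T)$. The pulls made up to the first failure cost
$$O\Big(\sum_{j\ge0}\frac{(\lambda+j)m\Lambda}{\tau_j}\Big)=O\Big(\frac{\epsilon T\Lambda\sqrt\lambda}k\Big)=O(\epsilon T).$$

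**Steps 3 and 4.** Suppose there has been no failure. Then $A$ contains an optimal arm, and all its gaps are at most $4\tau_0$. This also holds if Step 2 had no phases. The pulls in Step 3 cost
$$O\Big(\tau_0\,\frac{m\Lambda\lambda}{k^2\epsilon^2}\Big)=O\Big(\frac{\epsilon T\lambda^{13/8}}k\Big)=O(k\epsilon T).$$

In Step 3, the vectors $z^i$ are independent of $\hat\nu^2$. Rescaling the bound of Proposition 1 gives $\|z^i\|_N^2\le\epsilon^2\Lambda$. By Lemma 4, with probability at least $1-1/K$, every $i\in A$ satisfies
$$|\langle z^i,\hat\nu^2-\nu\rangle|\le C_2\epsilon\sqrt{2\lambda\Lambda}=O(k\epsilon).$$
Combine this with the online error and (6). With probability at least $1-2/K$, the arm chosen in Step 4 has gap $O(k\epsilon)$. The complementary event costs $O(\tau_0T/K)$ in expectation.

The total is $O(k\epsilon T)$. The final display of Theorem 1 now follows from part (a). ∎

## D Proof of Theorems 2 and 3

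Let $s,r\ge1$ be integers, and put $\Gamma=1+s+\dots+s^{r-1}$. Assume $T\ge K$ and
$$2\big(4(s+1)^3\Gamma^2\big)^{2r}\le K.\tag{7}$$
Set
$$m=\Big\lfloor\frac K{(s+1)^2\Gamma^2}\Big\rfloor,\qquad v=\sqrt{m/T}.$$

**Partitions without short cycles.** We construct partitions $\mathcal P_0,\dots,\mathcal P_s$ of the arms, each into at most $m$ cells. Their incidence graph joins each arm to its $s+1$ cells. We require this graph to have no cycle of length at most $4r$.

Give each of $2K$ items an independent uniform label in $[m]^{s+1}$. A cycle through $j$ items is specified by the items and by the partition linking each consecutive pair. Consecutive links use different partitions, so the $j$ required coincidences involve disjoint label coordinates. The expected number of such cycles is at most $(2K(s+1)/m)^j$.

We have $K/m\le2(s+1)^2\Gamma^2$. By (7), the sum of these expectations over $2\le j\le2r$ is at most $K$. Choose an outcome with at most $K$ short cycles, delete one item from each, and keep $K$ of the remaining items.

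**The design.** Let $N_{ij}$ be any count of at least $C_0T\log K$ for pairs in a common cell of $\mathcal P_0$, and $0$ otherwise. For $1\le l\le s$, put $V^{(l)}_{ij}=v$ for pairs in a common cell of $\mathcal P_l$, and $V^{(l)}_{ij}=1$ otherwise.

**The benchmarks are small.** For $\mathcal R(N,0)$, select a maximizer of $\hat\nu^1$ in each cell of $\mathcal P_0$. By (5), the best selected arm has expected gap $O(T^{-1/2})$.

For $\mathcal R(\infty,V^{(l)})$, select an arm with the highest offline score in each cell of $\mathcal P_l$. By (1), the best selected arm has gap at most $10v$.

In both cases, run MOSS on the at most $m\le T$ selected arms. By Fact 5, each benchmark is $O(\sqrt{mT})$. Their sum is at most
$$B:=C(s+1)\sqrt{mT}.$$

**Hiding one good arm.** Put $\xi=v/3$ and $h=(s+1)\Gamma\xi$. Then $h\le\frac13\sqrt{K/T}$, which meets the condition of Lemma 1 with $n=K$.

Fix an arm $e$. A cell has *depth* $t$ if its distance from $e$ in the incidence graph is $2t+1$. Put
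$$y_t=\xi(1+s+\dots+s^{r-1-t})\quad(0\le t<r),\qquad y_t=0\quad(t\ge r).$$
Give every cell of depth $t$ the value $(-1)^ty_t$, and every unreachable cell the value $0$. Let $x^l_i$ be the value of the $\mathcal P_l$-cell of arm $i$, and put $u=\sum_{l=0}^sx^l$.

All cells of $e$ have depth 0, so $u_e=h$. Consider an arm $i$ at distance $2t$ from $e$, with $1\le t\le r$. As there are no cycles of length at most $4r$, it has one cell of depth $t-1$ and $s$ cells of depth $t$. Thus $|u_i|=y_{t-1}-sy_t=\xi$. All other arms have $u_i=0$. Hence
$$\|h1_e-u\|_\infty\le\xi .$$

Define
$$\mu^{(l)}=x^0+\dots+x^l\quad(0\le l<s),\qquad\mu^{(s)}=h1_e .$$
These vectors lie in $[-h,h]^K\subseteq[-1,1]^K$. For $1\le l<s$, the $l$-th drift is constant on the cells of $\mathcal P_l$. The last drift equals $x^s+(h1_e-u)$, whose oscillation on a cell of $\mathcal P_s$ is at most $2\xi\le v$. The instance is therefore valid.

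Its offline scores $\nu=x^0$ are constant on the cells of $\mathcal P_0$. Every offline comparison is thus a fair coin, just as under the zero instance. Applying Lemma 1 to these $K$ instances gives
$$\mathcal R(N,V^{(1)},\dots,V^{(s)})\ge\frac{hT}{40}=\frac{(s+1)\Gamma\sqrt{mT}}{120}\ge c\,\Gamma B.\tag{8}$$

**Theorem 2.** Take $s=1$ and $r=\lfloor\rho_K/8\rfloor$, which is positive for large $K$. Then $\Gamma=r$, and
$$2(32r^2)^{2r}\le2(\lambda^2)^{\rho_K/4}=2\sqrt K\le K.$$
So (7) holds, and (8) proves the theorem. ∎

**Theorem 3.** Take $r=\lfloor\frac15\sqrt{\log_sK}\rfloor\ge1$. For $s\ge2$, we have $s^{r-1}\le\Gamma\le s^r$ and $4(s+1)^3\le s^8$. The left side of (7) is at most
$$s^{4r^2+16r+1}\le s^{21r^2}\le K.$$
Finally,
$$\Gamma\ge s^{r-1}\ge s^{-2}\exp\big(\tfrac15\sqrt{\log K\log s}\big),$$
and (8) proves the theorem. ∎

## E Useful Results

**Fact 1** (Network reduction and Foster's theorem; see Lyons and Peres, 2016). For any set $S$ of vertices, there is a network $w^S$ on $S$ with the same effective resistances between points of $S$. Its energy at a function on $S$ equals the energy of that function's harmonic extension. Every network on $n$ vertices satisfies $\sum_{i<j:\,w_{ij}>0}w_{ij}R(i,j)\le n-1$.

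**Fact 2** (Wilson, 1996). Suppose every component of a network has positive $q$-mass. Join each vertex $j$ to a new ground vertex with conductance $q_j$. Sample a spanning tree with probability proportional to the product of its conductances, and let $\mathrm{rt}(j)$ be the last vertex before the ground on the path from $j$. Then $\mathrm{rt}(j)$ has the law of the vertex from which the network random walk started at $j$ first enters the ground. That is, with $D=\operatorname{diag}(q)$,
$$\Pr(\mathrm{rt}(j)=j')=\big((L+D)^{-1}D\big)_{jj'}.$$

**Fact 3** (Rockafellar, 1970, Theorem 16.4). If $F$ and $G$ are finite convex functions on $\mathbb R^K$, then
$$(F+G)^*(z)=\inf_a\{F^*(a)+G^*(z-a)\},$$
and the infimum is attained.

**Fact 4** (Knaster–Kuratowski–Mazurkiewicz lemma). Let $U_i$, $i\in A$, be closed subsets of the probability simplex on a finite set $A$. If every $q$ belongs to $U_i$ for some $i\in\operatorname{supp}q$, then $\bigcap_iU_i\ne\emptyset$.

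**Fact 5** (Lattimore and Szepesvári, 2020, Theorem 9.1). On an $m$-armed bandit with 1-subgaussian rewards, MOSS has expected regret at most $39\sqrt{mT}+\sum_i\mathrm{gap}_i$, measured in mean rewards.
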